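# On the complexity of approximate postoptimality analysis of 0/1 programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A polynomial method for the exact ranges of the cost coefficients of a 0/1 program is known to imply, under mild conditions, a polynomial method for the program itself. We ask whether approximate ranges imply an approximation algorithm. We consider minimization with $n$ variables and non-negative costs. A range has *slack* $\delta\le 1$ if the given solution keeps its performance guarantee up to a factor $1+\delta$ inside the range, and loses it outside. Suppose that a solution with some guarantee, and its ranges with slack $\delta$, are available for every positive cost vector. We show that $2^bn^{O(1)}$ ranges then suffice to solve the program within a ratio $1+O(\delta n/b)$, for any integer $1\le b\le n$. For algorithms that access the feasible set only through such ranges, and $b\ge\log n$, this ratio is optimal up to a constant factor. In that model, slack $O(\log n/n)$ yields a polynomial approximation scheme, while slack of larger order yields no constant ratio. The failure is not confined to oracles. Unless all total NP search problems are polynomially solvable, there are, for every $\eta>0$, 0/1 programs with a polynomial feasibility test that cannot be approximated within $n^{1-\eta}$ in polynomial time, although ranges with slack $n^{-\Omega(1)}$ can be computed in polynomial time for all cost vectors.

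*Keywords:* Postoptimality analysis; Computational complexity; Approximation algorithms

## 0. Introduction

For 0/1 programs, exact information about the objective function tends to be as expensive as an optimal solution. Van Hoesel and Wagelmans [14], and independently Ramaswamy and Chakravarti [9], proved this for the ranges in which individual cost coefficients may vary without destroying optimality. Schulz [10] collects many equivalences of this kind, and Orlin et al. [7] treat the evaluation of the optimal value.

Two relaxations are examined in [14], and neither makes the analysis easier. An approximation of a range within a constant fraction of its width can be iterated until it is exact. The exact ranges in which a heuristic solution stays $\varepsilon$-optimal reveal the optimal value. Both arguments use the precise location of an end point, which a user seldom needs. Someone who wants to stay within 10% of the optimum may well accept a range inside which the solution is within 11%, and outside which it is not within 10%. We call this a range with slack.

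In this paper we ask whether the implication from postoptimality analysis to optimization survives when slack is allowed. The answer depends on how the slack $\delta$ compares with $\log n/n$.

- If a solution with some guarantee and its ranges are available for every positive cost vector, then $2^bn^{O(1)}$ ranges give a solution within a ratio $1+O(\delta n/b)$ (Theorem 1).
- An algorithm that sees the feasible set only through $q$ ranges cannot beat a ratio of order $\delta n/\log(qn)$, whichever cost vectors it chooses (Theorem 2).
- If $\mathrm{FP}\ne\mathrm{TFNP}$, there are programs, given by a polynomial feasibility test, for which ranges with polynomially small slack are easy and the ratio $n^{1-\eta}$ is out of reach (Theorem 3). This complexity assumption is also necessary (Proposition 1).

Ranges with slack turn out to be equivalent to estimates of the optimal value *for all cost vectors*. The closest earlier work therefore concerns estimation versus approximation. Feige and Jozeph [2] separated the two under the assumption $\mathrm{FP}\neq\mathrm{TFNP}$, and we take from them both this assumption and the argument for its necessity. Their estimates are not required to survive an arbitrary change of costs. That requirement is the difficulty here, because changing costs allows one to fix variables and to isolate any part of the objective.

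Golovnev et al. [3] study oracles that estimate the minimum of one fixed function over subsets of its domain. For arbitrary functions the best ratio is essentially $(1+\delta)^{n/\log q}$. For the traveling salesman problem, with queries about the tours extending a given path, they obtain a lower bound of order $\delta n/\log q$ and a nearly matching upper bound. Our lower bound allows the objective to change freely between queries, and our upper bound holds for every feasible set. To our knowledge, neither an oracle separation nor a complexity-theoretic separation was known for estimates that are valid for all cost vectors.

Section 1 contains the positive result and Section 2 the two negative ones. Some open questions are mentioned in Section 3.

## 1. Postoptimality analysis with small slack

We study the problem

$$z(c)=\min\Big\{\sum_{i=1}^n c_ix_i \;\Big|\; x\in X\Big\},\qquad X\subset\{0,1\}^n, \tag{P}$$

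with $c\in\mathbb Q^n_{\ge0}$. The set $X$ is non-empty and does not depend on $c$, and we exclude the trivial case $0\in X$. We identify 0/1 vectors with subsets of $N=\{1,\dots,n\}$ and write $c(S)=\sum_{i\in S}c_i$. A solution $x\in X$ is *$\varepsilon$-optimal* if $c(x)\le(1+\varepsilon)z(c)$.

Let $c[i,t]$ be the vector $c$ with $c_i$ replaced by $t$. For an $\varepsilon$-optimal solution $x$, the exact range of $c_i$ is the closed interval

$$R_i(\varepsilon)=\{t\ge0\mid x\text{ is $\varepsilon$-optimal for }c[i,t]\}.$$

Throughout, $\delta$ is rational and $0<\delta\le1$. A closed interval $R$ is a *range with slack $\delta$* if

$$R_i(\varepsilon)\subseteq R\subseteq R_i(\varepsilon'),\qquad\text{where } 1+\varepsilon'=(1+\delta)(1+\varepsilon).$$

**Theorem 1.** *Suppose that the following two conditions hold.*

(a) *For every positive cost vector, one can find in polynomial time a solution $x$ and a rational $\varepsilon\ge0$ such that $x$ is $\varepsilon$-optimal.*

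(b) *For these $x$ and $\varepsilon$, ranges with slack $\delta$ can be computed in polynomial time.*

*Then for every $c\in\mathbb Q^n_{\geq 0}$ and $b\in\{1,\dots,n\}$, a solution of value at most*

$$(1+576\,\delta n/b)\,z(c)$$

*can be found in $2^b$ times polynomial time, using $2^bn^{O(1)}$ ranges. If $\delta n\le b$, then 576 may be replaced by 2.*

Condition (a) is met by a heuristic with a fixed guarantee, as in Theorem 3 of [14]. It is also met by any single feasible solution $x$, with $1+\varepsilon=c(x)/\min_ic_i$, but then (b) has to hold for these large values of $\varepsilon$.

If $\delta=O(\log n/n)$, we may take for $b$ a large multiple of $\log n$ and obtain a polynomial approximation scheme for (P). If ranges can be computed for every $\delta$ in time polynomial in the input size and $1/\delta$, then $b=1$ gives a fully polynomial scheme.

The proof rests on three lemmas. A *$\delta$-estimate* of a value $v\in[0,\infty]$ is a value in $[v,(1+\delta)v]$. Part (i) of the first lemma adapts the argument of Theorem 3 in [14].

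**Lemma 1.** (i) *Under (a) and (b), a $\delta$-estimate of $z(c)$ can be computed in polynomial time for every $c\ge0$, using at most $n$ ranges.*

(ii) *For any $\varepsilon$-optimal solution, a range with slack $\delta$ can be computed in polynomial time from $\delta$-estimates of the optimal values for two cost vectors.*

**Proof.** Let $z_i$ be the optimal value under the restriction $x_i=0$, with $z_i=\infty$ if this is infeasible.

(i) First let $c$ be positive, and take $x$ and $\varepsilon$ from (a). Let $x_i=1$ and increase $c_i$. Solutions that contain $i$ become more expensive by the same amount as $x$, so they never violate the guarantee. The right end point of $R_i(\varepsilon)$ is therefore $c_i+(1+\varepsilon)z_i-c(x)$, and the same formula holds for $\varepsilon'$. If $\rho$ is the right end point of a range with slack $\delta$, then $(\rho-c_i+c(x))/(1+\varepsilon)$ is a $\delta$-estimate of $z_i$. Every solution either contains $x$ or misses an element of $x$. Hence $z(c)=\min\{c(x),\min_{i\in x}z_i\}$, and we obtain a $\delta$-estimate of $z(c)$.

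For general $c\ge 0$, scale $c$ to be integral and let $d$ be the denominator of $\delta$. Add $1/(4nd)$ to every coefficient and compute an estimate $E$ as above. Then $z(c)\le E<(1+\delta)z(c)+1/d$. Both $\lfloor E\rfloor$ and $(1+\delta)z(c)$ are multiples of $1/d$, so $\lfloor E\rfloor$ is a $\delta$-estimate of $z(c)$.

(ii) For $t\geq 0$ we have $z(c[i,t])=\min\{z(c[i,0])+t,\;z_i\}$. Let $E'$ estimate $z(c[i,0])$. Let $E''$ estimate $z(c[i,M])$ for some $M>2c(N)$, and replace $E''$ by $\infty$ if it is at least $M$. Then $E''$ is a $\delta$-estimate of $z_i$. Thus $\hat z(t)=\min\{E'+t,E''\}$ is a $\delta$-estimate of $z(c[i,t])$ for all $t\ge 0$. The interval

$$\{t\ge0\mid c[i,t](x)\le(1+\varepsilon)\hat z(t)\}$$

is a range with slack $\delta$. □

For disjoint sets $I,O\subseteq N$ define

$$z(I,O)=\min\{c(T\setminus I)\mid T\in X,\ T\cap O=\emptyset\}.$$

We can estimate this value, and recognize when it is infinite, by using cost $0$ on $I$ and cost $M>2c(N)$ on $O$. In particular, we can test whether a set $S$ contains a feasible solution. If it does, we find one by deleting elements for as long as the test succeeds. It therefore suffices to construct a cheap set that contains a feasible solution.

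The next lemma is the familiar device of fixing variables in blocks; see [3, 12].

**Lemma 2.** *With $2^bn^{O(1)}$ $\delta$-estimates one can find a solution of value at most $(1+\delta)^{\lceil n/b\rceil-1}z(c)$.*

**Proof.** Divide $N$ into $\lceil n/b\rceil$ blocks of size at most $b$, and start with $I=O=\emptyset$. For each block in turn, try all ways of distributing its elements over $I$ and $O$. Keep the one that minimizes $c(I)$ plus the estimate of $z(I,O)$.

One of the distributions agrees with a solution attaining the previous value of $z(I,O)$. Hence $c(I)+z(I,O)$ grows by a factor of at most $1+\delta$. For the last block nothing is lost, because $z(I,O)\in\{0,\infty\}$ and the estimates are exact. The final set $I$ contains a feasible solution. □

When $\delta n/b$ is large, this bound is exponential in $\delta n/b$. To obtain a linear bound we never commit to including an element. We only discard elements, and we stop after about $1/\delta$ steps.

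**Lemma 3.** *If $\delta n\ge b$, then with $2^bn^{O(1)}$ $\delta$-estimates one can find a solution of value at most $576(\delta n/b)z(c)$.*

**Proof.** Let $r_0$ be the estimate of $z(c)$, and put $S=\{i\mid c_i\le r_0\}$. This set contains an optimal solution, so we are done if $r_0=0$. Otherwise let $r_t=(1+\delta)^tr_0$ and $s=\lfloor1/\delta\rfloor\le n$. We perform $s+1$ steps. After step $t$, the set $S$ will contain a feasible solution of value at most $r_t$. Note that $r_t\le\bar r:=6r_0\le12z(c)$ for all $t\le s+1$.

Step $t+1$ is as follows. Sort $S$ by non-increasing cost. For each $p\in\{1,\dots,n\}$, cut the sorted list into consecutive *parts* of $p$ elements, and the list of parts into consecutive *groups* of $b$ parts. The last part and the last group may be smaller. A *candidate* is a union of parts from one group, so there are at most $n^22^b$ candidates. Accept a candidate $D$ if the estimated optimal value within $S\setminus D$ is at most $r_{t+1}$. Remove from $S$ an accepted candidate of largest cost.

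Let $T\subseteq S$ be feasible with $c(T)\le r_t$. Every candidate disjoint from $T$ is accepted. Consider the parts that meet $T$. The first of them costs at most $pr_0$. Each later one costs at most $p$ times the cost of an element of $T$ in the previous such part. Consequently,

$$\text{the parts meeting $T$ have total cost at most } p\,(r_0+c(T))\le2p\bar r. \tag{1}$$

Write $\varphi=c(S)/\bar r$. For $p=\lceil n/b\rceil$ there is only one group. By (1), we therefore have $\varphi\le4n/b$ after the first step.

Consider a later step with $\varphi>4$, and take $p=\lfloor\varphi/4\rfloor\ge\varphi/8$. By (1), the parts disjoint from $T$ carry at least half of the cost of $S$. The number of groups is at most

$$\frac n{pb}+1\le\frac{12n}{b\varphi}.$$

So the step decreases $\varphi$ by at least $b\varphi^2/(24n)$, and hence increases $1/\varphi$ by at least $b/(24n)$. Since $s\ge1/(2\delta)$, we end with

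$$\varphi\le\max\{4,\;24n/(bs)\}\le48\,\delta n/b.$$

The claim follows from $\bar r\le12z(c)$. □

**Proof of Theorem 1.** Lemma 1(i) supplies the estimates. If $\delta n\le b$, apply Lemma 2 and use $(1+\delta)^{n/b}\le1+2\delta n/b$. Otherwise apply Lemma 3. □

**Remark 1.** Suppose that it is NP-hard to estimate $z(c)$ within a factor $1+\delta$. By Lemma 1(i), conditions (a) and (b) then cannot both hold unless $\mathrm P=\mathrm{NP}$. So hardness results of this type do carry over to ranges with slack. What may fail is the passage from ranges to solutions.

## 2. Postoptimality analysis with large slack

We first show that Theorem 1 cannot be improved by any method that treats the ranges as a black box. An *oracle with slack $\delta$* for $X$ answers requests for ranges with slack $\delta$, and for $\delta$-estimates of $z(c)$, for cost vectors $c\ge0$ of the caller's choice. Note that such an oracle also tells whether a given set contains a feasible solution.

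**Theorem 2.** *There is a constant $\kappa>0$ with the following property. Let $n\ge2$, $q\ge1$ and $0<\delta\le1$. Consider a randomized algorithm that accesses $X$ only through at most $q$ calls to an oracle with slack $\delta$. Then there are a set $X$, containing the all-one vector, and such an oracle for which the following holds. For unit costs, with probability at least $4/5$, the algorithm does not return a feasible solution of value at most*

$$\kappa\,\frac{\delta n}{\log(qn)}\;z(c).$$

The running time of the algorithm is not restricted. For $q=2^bn^{O(1)}$ and $b\ge\log n$, the two theorems show that the best ratio is $\Theta(1+\delta n/b)$. In particular, if $\delta n/\log n\to\infty$, then polynomially many calls give no constant ratio.

As in [3], we use a random instance on which the answers can be predicted without seeing the instance. The main task is to make the prediction work for every cost vector.

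Let $m=\lfloor n/2\rfloor$, so that $2\le n/m\le3$. A *word* is a finite sequence $w$ of elements of $N$, possibly empty. Its *support* $\operatorname{supp}w$ is the set of its letters. Its *cost* is $c(\operatorname{supp}w)$, and its *weight* is $m^{-|w|}$, where $|w|$ is its length. For a given $c\ge0$, let $W(t)\in[1,\infty]$ be the total weight of the words of cost at most $t$, for $t\ge0$. The words with a given support of size at least $m$ have infinite total weight.

**Lemma 4.** *Let $L\ge1$ be an integer and let $H\ge1$. If $W(t)\ge2(3H)^L$, then*

$$W(t+t/L)\ge\frac{H}{2n^2}\,W(t).$$

**Proof.** We may assume that $W(t)$ is finite. Then all words of cost at most $t$ have fewer than $m$ distinct letters.

For $S\subseteq N$, let $V(S)$ be the total weight of the words $v$ with $c(\operatorname{supp}v\setminus S)\le t/L$. Call a word $w$ *good* if $V(\operatorname{supp}w)\ge H$, and *bad* otherwise. Since $V$ is non-decreasing in $S$, all prefixes of a bad word are bad.

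Let $w$ be a bad word of cost at most $t$. Reading from left to right, write

$$w=v_1\,i_1\,v_2\,i_2\cdots i_{a-1}\,v_a,$$

where $v_j$ is the longest, possibly empty, segment that adds at most $t/L$ to the cost, and $i_j$ is the next letter. Each $v_ji_j$ adds more than $t/L$, so $a\le L$. The prefix that precedes $v_j$ is bad, so the possible choices of $v_j$ have total weight less than $H$. The choices of $i_j$ have total weight at most $n/m\le3$. Hence the bad words of cost at most $t$ weigh at most

$$\sum_{a=1}^LH^a3^{a-1}\le(3H)^L\le W(t)/2.$$

Call a word *reduced* if it is empty or its last letter does not occur earlier in it. Every word consists of a reduced word followed by repetitions of letters of that word. For a support of size less than $m$, the possible tails have total weight at most $\sum_{j\geq 0}(1-1/m)^j=m$. So the good reduced words of cost at most $t$ weigh at least $W(t)/(2m)$.

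Append to each of these words all words counted by $V$ for its support. This multiplies the total weight by at least $H$ and produces words of cost at most $t+t/L$. A word has at most $n+1$ reduced prefixes, so it is produced at most $n+1$ times. Finally, $2m(n+1)\le2n^2$. □

**Proof of Theorem 2.** We answer range requests by the formula in Lemma 1(ii). We may thus assume that the algorithm asks for at most $2q$ estimates and nothing else. Put

$$L=\lceil1/\delta\rceil,\qquad P=20(q+1),\qquad H=2n^2P^2,\qquad K=2P(3H)^L.$$

Let $\mu(S)$ be the total weight of the words with support $S$. *Plant* each $S\subseteq N$ independently with probability $1-e^{-\mu(S)/K}$, and let $X$ consist of all supersets of planted sets. Every set of size at least $m$ is planted. For every $c$ and $t\geq 0$,

$$\Pr[z(c)>t]=e^{-W(t)/K}. \tag{2}$$

Let $t(c)$ be the smallest $t\geq 0$ with $W(t)\ge K/P$. It exists because $W$ is a right-continuous step function with $W(c(N))=\infty$. Define

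$$E_0(c)=(1+1/L)\,t(c),$$

which does not depend on $X$. The words of cost less than $t(c)$ weigh less than $K/P$, so $\Pr[z(c)<t(c)]\le1/P$. Lemma 4 gives $W(E_0(c))\ge PK$, so (2) yields $\Pr[z(c)>E_0(c)]\le e^{-P}\le1/P$. Thus, for each fixed $c$, the number $E_0(c)$ is a $\delta$-estimate of $z(c)$ with probability at least $1-2/P$. The oracle for $X$ returns $E_0(c)$ whenever this is a $\delta$-estimate, and returns $z(c)$ otherwise.

Fix the random bits of the algorithm and run it with the answers $E_0$. Its queries and its output $S$ are then independent of $X$. We bound the probabilities of four events.

1. The run with the true oracle is different. This has probability at most $4q/P$.
2. The output has $|S|<m$ and is feasible. If $|S|<m$, the words with support contained in $S$ weigh at most $m$, so this has probability at most $m/K\le1/P$.
3. For unit costs, $z(c)>j:=\lceil\log_2(PK)\rceil$. The words of length $j$ have cost at most $j$ and total weight $(n/m)^j\ge PK$. By (2), this has probability at most $1/P$.
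4. The empty set is planted. This has probability at most $1/K\le1/P$.

With probability at least $4/5$ none of these events occurs. In that case the output is infeasible or has value at least $m\geq n/3$, whereas $z(c)\le j=O(\log(qn)/\delta)$. Averaging over the random bits and then fixing $X$ proves the theorem. □

The oracle in this proof need not be efficiently computable. We now construct programs for which the ranges really can be computed in polynomial time.

Recall that TFNP is the class of search problems in which every input has a witness of polynomial length that can be checked in polynomial time [6]. We write $\mathrm{FP}=\mathrm{TFNP}$ if a witness can always be found in polynomial time. This would imply $\mathrm P=\mathrm{NP}\cap\mathrm{coNP}$ and a polynomial algorithm for factoring integers.

**Theorem 3.** *Suppose that $\mathrm{FP}\ne\mathrm{TFNP}$. For every $\eta>0$ there are $\eta'>0$ and a class of problems* (P) *with the following properties.*

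(i) *The all-one vector is feasible, and membership in $X$ can be tested in polynomial time.*

(ii) *For all $c\ge0$, all $\varepsilon\ge0$ and all $\varepsilon$-optimal solutions, ranges with slack $n^{-\eta'}$ can be computed in polynomial time.*

(iii) *No polynomial algorithm always finds a solution of value at most $n^{1-\eta}z(c)$, even for unit costs.*

For this class the ranges have a polynomial approximation scheme. Indeed, if a fixed slack $\delta$ is smaller than $n^{-\eta'}$, then $n$ is bounded and $X$ can be enumerated. So a fully polynomial scheme for the ranges gives one for (P), by Theorem 1, while a polynomial scheme need not give the ratio $n^{1-\eta}$. For comparison, a feasibility test for an upward closed set $X$ already gives the ratio $n$: take the shortest feasible initial segment of the elements in order of increasing cost.

The idea is to hide a witness in every cheap solution. A given cost vector will either treat the hidden solutions like random sets, in which case their value is predictable, or allow us to decode them. Encoding witnesses by list-decodable codes goes back at least to Kumar and Sivakumar [5]. What we need is an extractor code in the sense of Ta-Shma and Zuckerman [13]. We build one from the codes of Parvaresh and Vardy [8], following Guruswami et al. [4].

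Fix a power of two $s\ge2$ with $3/(s+1)\le\eta$. Let $L$ be a power of two that is sufficiently large in terms of $s$, and put

$$D=L^2,\quad\gamma=1/D,\quad r=D^{2s+4},\quad h=\frac r{4sD^2},\quad k=r^2,\quad Q=r^{s-1}.$$

Let $F$ be the field with $r$ elements. The variables are indexed by $N=F\times F\times F^{s-1}$, so $n=kQ=r^{s+1}$.

We use two standard facts about finite fields of characteristic two. An irreducible polynomial of a given degree can be constructed in deterministic time polynomial in that degree and the logarithm of the field size [11]. The roots of a polynomial can be found within the same kind of bound [1].

Let $\Phi\in F[Y]$ be irreducible of degree $D$. For $f\in F[Y]$ of degree less than $D$, and $a,\alpha\in F$ and $\sigma\in F^s$, define

$$f_i=f^{h^{i-1}}\bmod\Phi\quad(i=1,\dots,s),\qquad\Gamma_f(a)=(f_1(a),\dots,f_s(a)),$$

$$\pi_\alpha(\sigma)=(\sigma_2-\alpha\sigma_1,\;\dots,\;\sigma_s-\alpha^{s-1}\sigma_1).$$

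For $u\in F^{s-1}$ let

$$T_f^u=\{(a,\alpha,\pi_\alpha(\Gamma_f(a))+u)\mid a,\alpha\in F\}.$$

For each $f$, these $Q$ sets have size $k$ and partition $N$. We say that $f$ is *balanced* on $Z\subseteq N$ if

$$\left|\frac{|T_f^u\cap Z|}k-\frac{|Z|}n\right|\le\gamma\qquad\text{for all }u. \tag{3}$$

**Lemma 5.** *For every $Z\subseteq N$, at most $n^2$ polynomials are not balanced on $Z$, and they can be listed in time polynomial in $n$.*

**Proof.** By translating $Z$, it suffices to list at most $n$ polynomials that include all those violating (3) for $u=0$. Condition (3) can then be checked directly for each of them.

Let $g_{a,\alpha}(\sigma)$ be the indicator of $(a,\alpha,\pi_\alpha(\sigma))\in Z$ minus its mean over $\sigma\in F^s$. Put $g_a=r^{-1}\sum_\alpha g_{a,\alpha}$. These functions have absolute value at most 1. Since $\pi_\alpha$ is linear and surjective,

$$\frac{|T_f^0\cap Z|}k-\frac{|Z|}n=\frac1r\sum_{a\in F}g_a(\Gamma_f(a)). \tag{4}$$

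Index the additive characters of $F^s$ in the usual way by $\xi\in F^s$. The function $g_{a,\alpha}$ has mean zero and is constant along lines with direction $(1,\alpha,\dots,\alpha^{s-1})$. Its Fourier coefficient at $\xi$ therefore vanishes unless $\xi\ne0$ and $\sum_i\xi_i\alpha^{i-1}=0$. For a given $\xi\ne0$, this equation has fewer than $s$ solutions $\alpha$. The Cauchy–Schwarz inequality gives

$$|\hat g_a(\xi)|^2\le\frac s{r^2}\sum_\alpha|\hat g_{a,\alpha}(\xi)|^2.$$

By Parseval's identity, the mean of $g_a^2$ is at most $s/r$. Hence the set

$$B=\{(a,\sigma)\mid|g_a(\sigma)|>\gamma/2\},$$

which can be computed by enumeration, has at most $4sD^2r^s$ elements. If the absolute value of (4) exceeds $\gamma$, then $(a,\Gamma_f(a))\in B$ for more than $r/(2D)$ values of $a$.

The rest is the decoding argument of [4, 8]. Let $d=r/(4D)$. For large $L$,

$$dh^s=\frac{D^3r^s}{4^{s+1}s^s}>|B|.$$

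By solving a linear system we find a non-zero polynomial $\Psi(Y,Y_1,\dots,Y_s)$ that vanishes on $B$, with degree less than $d$ in $Y$ and less than $h$ in each $Y_i$. As $\Phi$ has no root in $F$, we may divide out powers of $\Phi(Y)$ and assume that $\Phi$ does not divide $\Psi$.

Suppose that $f$ violates (3) for $u=0$. The polynomial $\Psi(Y,f_1(Y),\dots,f_s(Y))$ has degree less than $d+sDh=r/(2D)$ and has more than $r/(2D)$ roots. It is therefore zero. So, in the field $F[Y]/(\Phi)$, the element $f$ is a root of

$$\Psi(Y,U,U^h,\dots,U^{h^{s-1}})\bmod\Phi,$$

regarded as a polynomial in $U$. This polynomial is non-zero, since distinct monomials in $Y_1,\dots,Y_s$ give distinct powers of $U$. Its degree is less than $h^s\le n$. We list its roots. □

We next attach a feasible set to each $f$. Let $p_0<\dots<p_J$ be the integers of the form $(L+i)2^e$, with $0\le i<L$ and $e\ge0$, that do not exceed $Q$. Then

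$$p_0=L,\qquad p_J=Q,\qquad p_{j+1}\le(1+1/L)p_j,\qquad J=L\log_2(Q/L).$$

Order $F^{s-1}$ in some fixed way. Let $T_{f,j}$ be the union of the first $p_j$ sets $T_f^u$, and let $n_j=p_jk$ be its size. Put

$$\theta_j=\tfrac12+2\gamma(J-j).$$

The numbers $\theta_jn_j$ are integers. Since $J=O(L\log L)$ and $\gamma=L^{-2}$, we have $\theta_0+\gamma\le1$ for large $L$. Define

$$X_f=\{S\subseteq N\mid |S\cap T_{f,j}|\ge\theta_jn_j\text{ for some }j\},$$

and let $z_f(c)$ be the optimal value over $X_f$. Given $f$, this value can be computed by sorting. The condition for $j=J$ is simply $|S|\ge n/2$.

Passing from one level $j$ to the next costs a factor of at most $1+1/L$ in size, and lowers the required fraction by $2\gamma$. The next lemma shows that this absorbs the error in (3). For $t\geq 0$, write $Z_t=\{i\mid c_i\le t\}$.

**Lemma 6.** *Given $c\ge0$, one can compute in polynomial time a number $E^*$ that is a $(1/L)$-estimate of $z_f(c)$ for every $f$ that is balanced on all the sets $Z_t$.*

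**Proof.** For $0\le\theta\le1$, let

$$G(\theta)=\int_0^\infty\max\{0,\;\theta-|Z_t|/n\}\,dt.$$

This function is non-decreasing and easy to evaluate. The cheapest way to satisfy the condition for level $j$ is to take the $\theta_jn_j$ cheapest elements of $T_{f,j}$, at cost

$$C_j=\int_0^\infty\max\{0,\;\theta_jn_j-|T_{f,j}\cap Z_t|\}\,dt.$$

We have $C_J=nG(1/2)$. If $f$ is balanced on all $Z_t$, then (3) gives

$$n_jG(\theta_j-\gamma)\le C_j\le n_jG(\theta_j+\gamma).$$

Put

$$E^*=\min\Big\{nG(1/2),\;\min_{j<J}n_jG(\theta_j+\gamma)\Big\}.$$

Then $z_f(c)=\min_jC_j\le E^*$. Conversely, $C_J\ge E^*$. For $j<J$ we have $\theta_j-\gamma=\theta_{j+1}+\gamma$, and therefore

$$(1+1/L)\,C_j\ge n_{j+1}G(\theta_{j+1}+\gamma)\ge E^*.\qquad\square$$

**Proof of Theorem 3.** Take a problem in TFNP that is not polynomially solvable. By padding, we may assume that all witnesses for an input $y$ have the same length $\ell$, which is polynomially bounded and computable from $y$. Choose the smallest admissible $L$ with $D\ge\max\{2\ell,|y|\}$. Then $n$ is polynomial in $|y|$, and

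$$1/L=n^{-\eta'}\qquad\text{for}\qquad\eta'=\frac1{4(s+1)(s+2)}.$$

Call $f$ *valid* if its first $\ell$ coefficients are zeros and ones that form a witness for $y$. A witness exists and the remaining coefficients are free. So there are at least $r^{D/2}$ valid polynomials, which is more than $n^3$ for large $L$. Let $X$ be the union of the sets $X_f$ over all valid $f$. The instance is specified by $y$.

(i) All sets with $|S|\ge n/2$ are feasible. Let $|S|<n/2$. If $S\in X_f$, then $S$ satisfies the condition for some level $j<J$, where $\theta_j\ge\frac12+2\gamma$. Hence $f$ is not balanced on $S$. We list these polynomials by Lemma 5, and check for each whether it is valid and whether $S\in X_f$. This decides membership in $X$. For a feasible $S$ with $|S|<n/2$, it also produces a witness for $y$.

(ii) Call $f$ *exceptional* if it is not balanced on some $Z_t$. At most $n$ of the sets $Z_t$ are different from $N$, and every $f$ is balanced on $N$. So we can list all exceptional polynomials, of which there are at most $n^3$. In particular, some valid polynomial is not exceptional. By Lemma 6,

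$$\min\big\{E^*,\;\min\{z_f(c)\mid f\text{ valid and exceptional}\}\big\}$$

is a $(1/L)$-estimate of $z(c)$. It can be computed in polynomial time, and Lemma 1(ii) gives the ranges.

(iii) For unit costs, level $0$ shows that $z(c)\le Lk$. Moreover,

$$n^{1-\eta}\le r^{s-2}<\frac{Q}{2L}=\frac{n}{2Lk}.$$

A solution of value at most $n^{1-\eta}z(c)$ therefore has fewer than $n/2$ elements. By the proof of (i), it yields a witness for $y$ in polynomial time. A polynomial algorithm that finds such solutions would thus solve the given search problem. □

The assumption in Theorem 3 cannot be weakened. The argument is that of Feige and Jozeph [2].

**Proposition 1.** *Suppose that $\mathrm{FP}=\mathrm{TFNP}$. Consider a class of problems* (P) *whose instances can be recognized in polynomial time, which has a polynomial membership test, and which satisfies conditions (a) and (b) of Theorem 1. Then a solution of value at most $(1+\delta)z(c)$ can be found in polynomial time.*

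**Proof.** Let $E$ be the estimate of $z(c)$ computed in Lemma 1(i). A solution $x\in X$ with $c(x)\le E$ always exists and can be checked in polynomial time. Finding one is therefore a problem in TFNP. □

**Remark 2.** The estimates behind Theorems 2 and 3 are valid for all cost vectors. Both theorems therefore remain true if one may also ask, with the same slack, whether a solution stays $\varepsilon$-optimal after a simultaneous change of all coefficients.

## 3. Concluding remarks

Exact postoptimality analysis of a 0/1 program contains an algorithm for that program. Our results show how much precision this principle needs. With polynomially many calls to a black box, it survives a slack of order $\log n/n$. Beyond that order, the attainable ratio grows linearly with the slack.

Three questions remain open. The feasible sets in Theorem 3 are given by a polynomial test, and we do not know whether the same separation holds for sets given by an explicit system of linear inequalities. The slack $n^{-\eta'}$ in that theorem is also much larger than the threshold $\log n/n$ of the oracle model. Finally, Theorem 2 determines the best ratio only up to a constant factor. It does not tell whether the loss $O(\delta n/b)$ in Theorem 1 is necessary when this quantity is much smaller than one.
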